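# At Fixed Depth $N$ and Bottleneck Width $r$, $\ell_{2,1}$-Regularized Deep Nonnegative Matrix Factorization Keeps $2^{\Theta(r^{N-2})}$ Latent Features in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $\ell_{2,1}$-SSGDNMF model of Yang penalizes the rows of a deep nonnegative factorization $A_1\cdots A_N$ in order to discard whole latent features. If the last factor has $r$ rows, then $r$ features per layer suffice to reproduce any of its reconstructions. We show that the penalty can select far more. For $N\ge3$ and sufficiently wide hidden layers, we construct data with only $r+1$ samples on which every global minimizer keeps $2^{\Omega(r^{N-i})}$ rows of $A_i$, for all $2\le i\le N-1$ at once. Here $N$ is fixed and $r\to\infty$. We also prove that, for any data and any positive sparsity parameters, a global minimizer keeps at most $2^{O(r^{N-i})}$ rows. When $r=7(N-1)$, the construction forces a number of features that is doubly exponential in the depth. Without nonnegativity, at most $r$ rows survive. The examples use a small regularization parameter and many input features of widely different magnitudes.**

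***Index Terms*—Deep nonnegative matrix factorization, group sparsity, lower bound, neighborly polytope, graph regularization**

## I. Introduction

Nonnegative matrix factorization (NMF) describes data as sums of nonnegative parts [2], and deep factorizations arrange such parts in layers [3]. These descriptions are easy to interpret only when the parts are few. A natural way to control their number is to start with wide factors and let a group penalty remove the unnecessary ones, as in [4] for a single layer.

Yang [1] applied this idea to deep NMF. The resulting $\ell_{2,1}$-SSGDNMF model puts an $\ell_{2,1}$ penalty on $A_1,\dots,A_{N-1}$ and a graph penalty on $A_N$, whose $r$ rows are used for clustering. The analysis in [1] concerns the convergence and cost of a solver. It does not bound the number of latent features that survive.

One might expect this number to be close to $r$. The product $A_1\cdots A_{N-1}$ has only $r$ columns, so the same reconstruction and the same $A_N$ are always available with $r$ features per layer. One might also expect a bound polynomial in the number of samples, as for ReLU networks with weight decay [5], [6].

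We show that both expectations fail, and we determine how strong a data-independent sparsity guarantee can be. The mechanism is geometric. Each layer generates a cone, and these cones are nested. A faint input feature lying on a face of one cone, but outside the next smaller cone, forces a new latent feature on that face. We populate many faces in this way and arrange the new features so that they have many faces of their own.

The main obstacle is that each new feature is also copied into all layers nearer the input. These copies would occupy the faces needed in the next round. We build a small subnetwork that moves them off those faces at every global minimizer.

### A. Contributions

(1) For wide enough hidden layers, we construct instances whose global minimizers all keep $2^{\Omega(r^{N-i})}$ rows of $A_i$, for fixed $N$ and $2\le i\le N-1$. The Laplacian is computed from the data by the nearest-neighbor rule of [1].

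(2) We prove the upper bound $2^{O(r^{N-i})}$ for all data, all widths and all positive sparsity parameters. For $A_{N-1}$, the worst case lies between $2^r-1$ and $r^52^r$.

(3) We describe how global minimizers change when one suitably scaled faint feature is appended. This tool needs neither uniqueness nor nondegeneracy of the minimizers.

Section II fixes notation, and Section III recalls the model and earlier work. Section IV states the bounds, Section V presents the construction, and Section VI concludes. The proofs follow in the Supplementary Material.

## II. Notations

Vectors are rows unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm. We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\mathbf 1_C$ for the indicator vector of $C$. The norm $\|M\|_{2,1}$ is the sum of the norms of the rows of $M$. A *positive combination* has all coefficients strictly positive.

It is convenient to number layers from the bottleneck. Put $d=N-1$. A *network* is a tuple $B=(B_d,\dots,B_0)$ of nonnegative matrices in which $B_0$ is $r\times r$ and diagonal. We consider objectives
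$$f(B_d\cdots B_1B_0)+\sum_{k=1}^d\|B_k\|_{2,1}\tag{1}$$
with a continuously differentiable loss $f$. The row indices of $B_k$ are the *units of height $k$*. The units of height $0$ are identified with the coordinates of $\mathbb R^r$.

Table I: Notation for a unit $j$ of height $k$

| Notation | Definition |
|---|---|
| $a_j,\ a_{jl},\ t_j$ | row $j$ of $B_k$, its entries, and its norm |
| $j$ is active | $t_j>0$ |
| $j$ links to $l$ | $a_{jl}>0$ |
| column of $j$ | column $j$ of $B_{k+1}$ |
| atom $v_j\in\mathbb R^r_+$ | row $j$ of $B_k\cdots B_0$ |
| signal $g_j\in\mathbb R^r$ | row $j$ of $-\nabla f$ if $k=d$, and $\sum_i a_{ij}g_i$ otherwise |

## III. Preliminaries

Let $X\in\mathbb R_+^{m_1\times R}$ have one row per input feature and one column per sample. The model of [1] minimizes
$$J=\frac12\|X-A_1\cdots A_N\|_F^2+\frac\alpha2\operatorname{Tr}(A_NLA_N^T)+\sum_{i=1}^{N-1}\lambda_i\|A_i\|_{2,1}\tag{2}$$
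over $A_i\in\mathbb R_+^{m_i\times m_{i+1}}$, where $m_N=r$ and $m_{N+1}=R$. We have placed the transpose in the graph term so that the dimensions agree.

The matrix $L$ is the Laplacian of the *$p$-nearest-neighbor graph*. Two samples $x,x'$ are joined, with weight $e^{-\|x-x'\|^2}$, when either is among the $p$ other samples closest to the other. We write $s_i$ for the number of nonzero rows of $A_i$.

For ReLU networks trained with weight decay on $R$ samples, Jacot et al. [5] showed that $R(R+1)$ neurons per layer suffice to reach the optimum, and that about $R^2/4$ can be necessary. Shenouda et al. [6] obtained the bound $R^2$ for shallow networks, regardless of the input and output dimensions. Both results allow weights of either sign.

The closest result that we know for nonnegative factors is due to Kumar, Li and El Gamal [7]. They minimize the entropy of an exact nonnegative factorization of an $m\times n$ probability matrix. They show that the components have distinct supports, so that there are at most $2^{\min(m,n)}-1$ of them, and they give a tight example with $\min(m,n)=2$. Our upper bound adapts their exchange between components of equal support.

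Face counts of polytopes were applied to the nonnegative rank by Gillis and Glineur [8], and the moment-curve construction that we use is classical [9]. We know of no earlier example in which the number of features selected by this kind of penalty grows with the depth at the rate shown here.

## IV. The Sparsity Bounds

Our main result is the following lower bound.

**Theorem 1.** *Let $N\ge3$ and $2\le p\le r$, and let $m_2,\dots,m_{N-1}$ be sufficiently large in terms of $N$ and $r$. For each statement below there are $m_1$, a matrix $X\in[0,1]^{m_1\times(r+1)}$ and $\lambda>0$ such that Eq. (2), with $\alpha=\lambda_1=\dots=\lambda_{N-1}=\lambda$ and the $p$-nearest-neighbor graph of $X$, has global minimizers, and all of them satisfy the statement.*

*(i) $s_i\ge2^r-1$ for all $2\le i\le N-1$.*

*(ii) $s_i>2^{\,b^{N-i}}$ for all $2\le i\le N-1$, where $b\ge1$ is any given integer with $(N-1)(2b+3)\le r$.*

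The order of the exponent cannot be raised.

**Theorem 2.** *Let $N\ge3$ and $\lambda_1,\dots,\lambda_{N-1}>0$. For any data, graph, widths and $\alpha\ge0$, every global minimizer of Eq. (2) satisfies*
$$s_i\le\big(r^52^r\big)^{(r+5)^{N-1-i}},\qquad 2\le i\le N-1.$$

Let $s_i^*(N,r)$ be the largest $s$ such that some instance with positive $\lambda_1,\dots,\lambda_{N-1}$ has global minimizers, all with $s_i\ge s$. The two theorems give
$$\log_2s_i^*(N,r)=\Theta(r^{N-i})\qquad(N\text{ fixed},\ r\to\infty).$$
Taking $b=2$ gives $s_2^*(N,7N-7)>2^{2^{N-2}}$.

**Remark 1.** *Nonnegativity causes this growth. Without it, a rotation of two rows of $A_i$ can be compensated in $A_{i-1}$ at no cost. If the rows are nonzero and not orthogonal, rotating them to orthogonal position preserves the sum of their squared norms and lowers the product of their norms. It therefore lowers the penalty. Hence the nonzero rows are orthogonal at a minimizer. They are also supported on the indices of the nonzero rows of $A_{i+1}$, so $s_2\le\dots\le s_{N-1}\le r$.*

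Both theorems use the following optimality conditions. The last is the analogue of the balance identity for weight decay [6].

**Lemma 1.** *Let $B_1,\dots,B_d$ minimize Eq. (1) for a given $B_0$.*

*(i) No unit links to an inactive unit, and active units have nonzero atoms.*

*(ii) $a_{jl}=t_j\langle g_j,v_l\rangle_+$ for every unit $j$ of positive height.*

*(iii) $t_j=\sum_{i\text{ active}}a_{ij}^2/t_i$ for every unit $j$ with height in $[d-1]$.*

## V. The Proposed Construction

We first pass to a problem in which each input feature has its own weight. We then build an instance by appending features one at a time.

### A. A weighted problem

Let $Q=I_r+\mathbf 1^T\mathbf 1$ and $\|x\|_Q^2=xQx^T$. All projections are taken in this norm. Call $w\in\mathbb R^r$ *admissible* if $wQ\ge0$. An admissible vector may have negative entries.

Fix $\rho_1,\dots,\rho_r>0$ and the widths at heights $1,\dots,d-1$. A *weighted instance* is a list of pairs $(w_i,\omega_i)$, with $w_i$ admissible and $\omega_i>0$, one for each unit of height $d$. Its objective is
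$$F(B)=\sum_i\frac{\omega_i}2\|v_i-w_i\|_Q^2+\sum_{k=1}^d\|B_k\|_{2,1}+\frac12\sum_{q=1}^r\rho_q\delta_q^2,\tag{3}$$
where $B_0=\operatorname{diag}(\delta)$ is also optimized. The minimizers form a nonempty compact set.

**Theorem 3.** *For $2\le p\le r$ there are $\rho_q>0$, depending only on $p$ and $r$, with the following property. Suppose that every minimizer of Eq. (3) has all coordinates active, and has at least $\nu_k$ active and $r$ inactive units at each height $k\in[d-1]$. Then there is an instance of Eq. (2), of the form in Theorem 1 and with the same hidden widths, that has global minimizers, all with $s_{N-k}\ge\nu_k$ for $k\in[d-1]$.*

### B. Appending one feature

A coordinate $q$ is *unused* if $(w_iQ)_q=0$ for all $i$. Since $Q$ has positive entries, setting $\delta_q=0$ then cannot increase the loss. Thus unused coordinates are inactive at minimizers. An instance is *regular* if, at every minimizer, all other coordinates are active and each height in $[d-1]$ has an inactive unit.

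Let $w$ be admissible, $0\le h\le d-1$ and $0<\tau<1$. Put
$$\theta=\tau\log(1/\tau),\qquad n=\begin{cases}d-h+1,&h\ge1,\\ d+\frac12,&h=0.\end{cases}$$
To *append $w$ at level $h$ and scale $\tau$* is to add the pair $(\tau^nw,\theta\tau^{-2n})$. Denoting its unit by $*$, the objective becomes
$$F_\tau(B)=F(B)+t_*+\frac\theta2\|\hat w-w\|_Q^2,\qquad \hat w=\tau^{-n}v_*.\tag{4}$$

**Theorem 4.** *Let the instance be regular, with no unused coordinate if $h\ge1$. Every sequence of minimizers $B$ of $F_\tau$ with $\tau\to0$ has a subsequence along which the following hold.*

*(i) $a_*\to0$, and the rest of $B$ converges to a minimizer $\bar B$ of $F$. Call the active units of $\bar B$ and the previous units of height $d$* old*. Call $*$ and the remaining active units of $B$* new*. The atoms and signals of old units converge to those in $\bar B$, and the total penalty $T$ of the new units is $O(\theta)$.*

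*(ii) There is no new unit below height $h$, and there is at most one new unit $j_k$ at each height $k\ge1$.*

*(iii) Let $K_k$ be the cone generated by the atoms of height $k$ in $\bar B$, let $K_{-1}=\mathbb R_+^r$, and let $\bar w$ be the projection of $w$ onto $K_{h-1}$. For $\max(h,1)\le k\le d$, let $\sigma_k$ be the product of the weights along $j_d\to\dots\to j_k$. Put $u_k=\tau^{-n}\sigma_kv_{j_k}$, or $u_k=0$ if one of these units is missing. Then $u_k\to\bar u_k$, where*
$$\bar u_d=\bar w,\qquad \bar u_k\in K_{h-1},\qquad \bar w-\bar u_k\in K_k.\tag{5}$$

A property that eventually holds along every such subsequence holds for all minimizers once $\tau$ is small. We use this without further comment. We also take all hidden widths larger than $r$ plus the total number of pairs to be appended. By (ii), enough inactive units are then always available.

### C. The base instance

From now on let $r\ge d(2b+3)$. Partition $[r]$ into *blocks* $S,P_1,\dots,P_{d-1}$, where $P_h$ consists of two coordinates with unit vectors $e_h,f_h$. The block $P_h$ will contain a direction that is available at height $h$ but not above it.

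**Theorem 5.** *There are a regular instance with no unused coordinate and vectors $c_h$ with support $P_h$ such that every minimizer has the following properties.*

*(i) Each height in $[d-1]$ has exactly $2d-1$ active units. One has an atom with support $S$. For each $h$, two have atoms supported in $P_h$. We call these two, and the two coordinates of $P_h$ at height $0$, the $h$-units.*

*(ii) The signals of the $h$-units of positive height are strictly negative outside $P_h$.*

*(iii) At each height $k\le h$, the atoms of the two $h$-units are linearly independent and $c_h$ is a positive combination of them. At each height $h<k<d$, the vector $c_h$ lies outside their cone.*

### D. Growing the layers

Choose disjoint sets $S_0,\dots,S_{d-1}\subset S$ of size $2b+1$. The remainder $S'$ of $S$ is nonempty. Let $\mathcal X_0$ consist of the unit vectors of $S_0$. Given $\mathcal X_{h-1}$, list its $b$-element subsets as $I_1,I_2,\dots$, and let $\mathcal X_h$ consist of the vectors
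$$x_{h,m}=\sum_{x\in I_m}x+(1,m,\dots,m^{2b})_{S_h},\tag{6}$$
where the last term is placed on the coordinates $S_h$. Let $\mathcal Y_h$ consist of $\mathcal X_h$ and the unit vectors of $S_{h+1}\cup\dots\cup S_{d-1}$.

**Lemma 2.** *Let $h\in[d-1]$. Every $x\in\mathcal Y_h$ is a positive combination of a linearly independent set $\mathcal F(x)\subseteq\mathcal Y_{h-1}$. There is a vector $\phi_x$, supported in $S\setminus S'$, that is orthogonal to $\mathcal F(x)$ and has positive inner product with all members of $\mathcal Y_{h-1}\setminus\mathcal F(x)$ and $\mathcal Y_h\setminus\{x\}$. Moreover, $|\mathcal X_h|>b\,2^{b^h}$.*

**Algorithm 1: Construction of the weighted instance**

1. Start with the instance of Theorem 5.
2. For $h=1,\dots,d-1$, and for each $x\in\mathcal Y_h$:
   - let $\phi$ equal $\phi_x$ on $S\setminus S'$, zero on $P_h$, and a large constant on all other coordinates;
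   - put $w=x+c_h-\eta\phi Q^{-1}$, with $\eta>0$ small enough that $w$ is admissible;
   - append $w$ at level $h$ and a small scale.

Such an $\eta$ exists because all entries of $(x+c_h)Q$ are positive.

**Theorem 6.** *The constants and scales in Algorithm 1 can be chosen so that every minimizer of the final instance has all coordinates active and at least $|\mathcal X_h|$ active units at each height $h\in[d-1]$.*

## VI. Conclusion

At fixed depth, the number of rows of $A_i$ that $\ell_{2,1}$-SSGDNMF keeps at a global minimizer is $2^{\Theta(r^{N-i})}$ in the worst case, for $2\le i\le N-1$. Any substantially stronger guarantee must restrict the data, the widths or the regularization parameters.

Our examples rely on features of very different magnitudes, so they do not predict behavior on normalized benchmarks or the output of a particular solver. It remains open whether the doubly exponential growth in $N$ persists when $r$ is fixed.

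## References

[1] W. Yang, "Structured sparse deep nonnegative matrix factorization with $\ell_{2,1}$-norm and graph regularization for clustering."

[2] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

[3] G. Trigeorgis, K. Bousmalis, S. Zafeiriou, and B. W. Schuller, "A deep matrix factorization method for learning attribute representations," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, no. 3, pp. 417–429, 2017.

[4] Y. He and R. Gu, "Automatic model-order selection for nonnegative matrix factorization via column $\ell_{2,0}$ regularization," arXiv:2607.24193, 2026.

[5] A. Jacot, E. Golikov, C. Hongler, and F. Gabriel, "Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity," in *NeurIPS*, 2022.

[6] J. Shenouda, R. Parhi, K. Lee, and R. D. Nowak, "Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression," *J. Mach. Learn. Res.*, vol. 25, 2024.

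[7] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," arXiv:1402.0062, 2014.

[8] N. Gillis and F. Glineur, "On the geometric interpretation of the nonnegative rank," arXiv:1009.0880, 2010.

[9] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Sympos. Pure Math.*, vol. 7, 1963, pp. 225–232.

[10] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, pp. 145–147, 1972.

## Supplementary Material

### A. Proof of Lemma 1

Zeroing a nonzero column of an inactive unit preserves the product and lowers the penalty. This gives the first claim of (i), and the second follows by induction on the height.

The derivative of the loss in $a_{jl}$ is $-\langle g_j,v_l\rangle$. Thus (ii) is the first-order condition when $t_j>0$, and it is trivial otherwise.

For (iii), multiply the row of $j$ by $\kappa$, divide its column by $\kappa$, and differentiate the penalty at $\kappa=1$. ∎

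### B. Proof of Theorem 2

Put $B_k=\lambda_{N-k}A_{N-k}$ and $B_0=I_r$, and absorb $A_N$ into $f$. Then $B$ minimizes Eq. (1). Fix $k\in[d-1]$, and let $\nu$ be the number of active units of height $k-1$. By Lemma 1(i), the rows of $B_k$ may be regarded as vectors in $\mathbb R^\nu_+$.

For each unit $j$ of height $k$, form the column vector $y_j=(a_{ij}/\sqrt{t_i})_i$, indexed by the active units of height $k+1$. By Lemma 1(iii), $\|y_j\|^2=t_j$. The inequality $\|a\|\le\frac12(t_i+\|a\|^2/t_i)$ is an equality at $a=a_i$. Consequently the pairs $(y_j,a_j)$ minimize
$$\sum_j\Big(\tfrac12\|y_j\|^2+\|a_j\|\Big)\tag{7}$$
among nonnegative families of the same size with the same sum $\sum_jy_ja_j$.

Group the active rows into classes according to their support and the position of their first largest entry. We claim that each class has at most $\nu^4$ members.

Let $j\ne l$ lie in one class. For small $\epsilon>0$ we may replace $y_j$ by $y_j+\epsilon y_l$ and $a_l$ by $a_l-\epsilon a_j$. Differentiating Eq. (7) gives
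$$\sqrt{t_jt_l}\ge\langle y_j,y_l\rangle\ge\langle a_j,a_l\rangle/t_l\ge t_j/\nu,$$
where the last step uses the common position of the largest entries. Hence $t_{\max}\le\nu^2t_{\min}$ within the class.

Suppose the class has at least $\nu$ members. Let $U=\sum t_j$ and $M=\sum y_ja_j$, both summed over the class. The class contributes $\frac32U$ to Eq. (7), and $\|M\|_F\le\sum t_j^{3/2}\le t_{\max}^{1/2}U$. We can instead represent each column $M_q$ by one pair, at cost $\frac32\|M_q\|^{2/3}$. By minimality and Hölder's inequality,
$$U\le\sum_q\|M_q\|^{2/3}\le\nu^{2/3}\|M\|_F^{2/3}\le\nu^{2/3}t_{\max}^{1/3}U^{2/3}.$$
Thus $U\le\nu^2t_{\max}\le\nu^4t_{\min}$, which proves the claim.

Each support therefore occurs at most $\nu^5$ times. For $k=1$ this gives $s_{N-1}\le r^52^r$.

In general, Lemma 1(ii) shows that each support has the form $\{l:\langle g,v_l\rangle>0\}$ with $g\in\mathbb R^r$. These sets form a family of VC dimension at most $r$ that contains the empty set. By Sauer's lemma [10], such a family on $\nu$ points has at most $\sum_{i\le r}\binom\nu i\le1+\nu^r$ members. Hence $s_i\le s_{i+1}^{r+5}$ for $2\le i\le N-2$, and the theorem follows. ∎

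### C. Proof of Theorem 3

Let $H=[I_r,\mathbf 1^T]$, so that $HH^T=Q$, and let $Z=\operatorname{diag}(2,4,\dots,2^r)H$. From any column of $Z$, the squared distances to the other columns are distinct, as their base-4 expansions show. Let $L_0$ be the unweighted Laplacian of the $p$-nearest-neighbor graph of these columns.

Put $\rho_q=H_qL_0H_q^T$, where $H_q$ is row $q$ of $H$. This counts the edges leaving $\{q,r+1\}$. Since $q$ has at least two neighbors, $\rho_q\ge1$.

Let $x_i=[w_iQ,0]\ge0$ and $M_i=\lceil1/(\lambda\omega_i)\rceil$. Form $X$ from $M_i$ copies of the row $x_i/M_i$ for each $i$, followed by the $r$ rows of $\lambda^{1/4}Z$. For small $\lambda$ its entries lie in $[0,1]$. The squared distances between its columns are $\lambda^{1/2}$ times those of $Z$, plus $O(\lambda)$. Therefore $L\to L_0$ as $\lambda\to0$.

Let $a_i$ be the sum of the rows of $A_1$ belonging to the copies of $x_i/M_i$. By convexity,
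$$\frac J\lambda\ge\sum_i\Big(\frac{\|x_i-a_iA_2\cdots A_N\|^2}{2\lambda M_i}+\|a_i\|\Big)+\sum_{k=2}^{N-1}\|A_k\|_{2,1}+\frac12\operatorname{Tr}(A_NLA_N^T).\tag{8}$$
Since $x_iH^T=w_iQ$, the quantities $\|x_i-vH\|^2$ and $\|v-w_i\|_Q^2$ differ by a constant. The right side of Eq. (8) converges locally uniformly as $\lambda\to0$. When $A_N=B_0H$, its limit is $F(B)+C$ for a constant $C$, where $B_d$ has rows $a_i$ and $B_k=A_{N-k}$ for $k\in[d-1]$.

Take a minimizer of $F$ and split each $a_i$ equally among the copies. All its $\delta_q$ are positive, so the last $r$ rows of $X$ can be fitted exactly by $r$ paths through inactive units, with weights $O(\lambda^{1/(4d)})$. Hence
$$\inf J/\lambda\le\min F+C+o(1).\tag{9}$$

Now consider any feasible points with $\lambda\to0$ and $J/\lambda$ bounded. The last $r$ rows of the loss give nonnegative $r\times r$ matrices $U$ with $UA_N\to H$. In particular, $A_N$ eventually has no zero row. Normalize its rows and absorb the norms into $U$, which is then bounded by nonnegativity.

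A subsequential limit satisfies $\bar U\bar A=H$. The first $r$ columns show that $\bar U$ has a nonnegative inverse, so it is a permutation matrix times a positive diagonal matrix. Thus, after a permutation, the normalized rows of $A_N$ tend to $H_q/\sqrt2$. It follows that $\operatorname{Tr}(A_NLA_N^T)\ge(\frac12-o(1))\|A_N\|_F^2$, so all factors are bounded along the subsequence.

Consequently, for small $\lambda$ the sets $\{J/\lambda\le\min F+C+1\}$ are nonempty and uniformly bounded, and global minimizers exist. Every limit of minimizers has $A_N=B_0H$ up to a permutation, and by Eqs. (8) and (9) it yields a minimizer of $F$. A row that is nonzero in the limit is eventually nonzero. The conclusion therefore holds for all small $\lambda$. ∎

### D. Proof of Theorem 4

*Step 1: convergence and pruning.* Taking $a_*=0$ gives $F_\tau(B)\le\min F+O(\theta)$. Thus $a_*\to0$ and, along a subsequence, the rest of $B$ tends to a minimizer $\bar B$. By Lemma 1(i), the rows and columns of all units that are not old tend to zero.

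Let $B^\circ$ be obtained by zeroing the rows and columns of all new units. New coordinates are unused in $F$, so removing them does not increase the loss of $F$. Removing a new unit $j$ with height in $[d-1]$ changes that loss by $o(t_j)$, because its column tends to zero. Hence
$$F_\tau(B)\ge F(B^\circ)+(1-o(1))T+\frac\theta2\|\hat w-w\|_Q^2.\tag{10}$$
Since $F(B^\circ)\ge\min F$, we get $T=O(\theta)$ and $\hat w=O(1)$.

*Step 2: signals.* The old atoms below height $d$ are nonnegative and have nonzero limits. A bounded nonnegative combination of them therefore has bounded coefficients.

Let $\pi_j$ be the sum, over all paths from $*$ to $j$, of the product of the weights. At every height, $v_*=\sum_j\pi_jv_j$. Thus $\pi_j=O(\tau^n)$ for old $j$. The new pair contributes $\pi_jg_*$ to $g_j$, where
$$g_*=\theta\tau^{-n}(w-\hat w)Q=O(\theta\tau^{-n}).$$
For old $j$ this contribution is $O(\theta)$, which completes (i).

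*Step 3: counting new units.* New rows of positive height have entries $O(\theta)$. By downward induction, a new unit $j$ of height $k$ has $\pi_j=O(\tau^n+\theta^{d-k})$.

If $1\le k<h$, then $d-k\ge n$, so $\pi_jg_*=O(\theta^{n+1}\tau^{-n})=o(1)$. The rest of $g_j$ tends to zero with the column of $j$. Lemma 1(ii) then gives $t_j=o(t_j)$, which is impossible. When $h\ge1$ there is no new coordinate, by assumption.

Next suppose that $j\ne l$ are new units of the same height in $[d-1]$, with $\pi_j\le\pi_l$. Add $(\pi_j/\pi_l)a_j$ to $a_l$, reading $0/0$ as $0$, and zero the row and column of $j$. This preserves $v_*$ exactly and does not increase the penalty at that height. It changes the loss of $F$ by $o(t_j)$, since both columns tend to zero. By Lemma 1(iii), the penalty at the next height falls by
$$\sum_{i\text{ active}}\Big(t_i-\sqrt{t_i^2-a_{ij}^2}\Big)\ge\sum_{i\text{ active}}\frac{a_{ij}^2}{2t_i}=\frac{t_j}2.$$
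This contradicts minimality and proves (ii).

*Step 4: location.* We attach to $B^\circ$ a path from $*$ down to height $\max(h,1)$, through units that are not old, with all weights $\tau$. The row of its last unit is chosen as follows.

- If $h\ge1$, it is $\tau z$, where $z\ge0$ expresses $\bar w$ in the active atoms of height $h-1$ of $\bar B$.
- If $h=0$, we set $\delta_q=\sqrt\tau$ at the unused coordinates and take the row $(\tau^{3/2}\bar w_q/\delta_q)_q$.

The loss of $F$ is unchanged, the added penalty is $O(\tau)=o(\theta)$, and the rescaled atom of $*$ tends to $\bar w$. Comparison with Eq. (10) gives $\limsup\|\hat w-w\|_Q\le\|\bar w-w\|_Q$. By (ii) and Step 2, all limit points of $\hat w$ lie in $K_{h-1}$. The projection is unique, so $u_d=\hat w\to\bar w$.

Finally, $u_{k+1}-u_k$ is a nonnegative combination of old atoms of height $k$. When $h\ge1$, the vector $u_h$ is such a combination at height $h-1$. All these vectors are bounded, and $K_{-1}\supseteq K_0\supseteq K_1\supseteq\cdots$. Passing to a subsequence gives Eq. (5). ∎

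### E. Proof of Theorem 5

Start from the empty instance. We append vectors at level $0$ whose projections $\bar w$ onto $\mathbb R^r_+$ are, in order,
$$\mathbf 1_S,\quad f_1,\quad e_1+\mu_1f_1,\quad\dots,\quad f_{d-1},\quad e_{d-1}+\mu_{d-1}f_{d-1},$$
with $\mu_h>0$ chosen below. Given $\bar w$ with support $C$, define $w$ by requiring that $wQ$ equal $\bar wQ$ on $C$ and vanish elsewhere. Then $w$ is admissible. The vector $(\bar w-w)Q$ is nonnegative and vanishes on $C$, so $\bar w$ is indeed the projection.

*Block structure.* We maintain regularity and the following property of all minimizers. Each positive height has one active unit per appended pair. Each active atom is supported in one block. The signal of an active unit of positive height is strictly negative outside its block and at all unused coordinates.

The number of active units is then constant on the compact set of minimizers, so the set of active units is locally constant. Their atoms and signals thus range over compact sets, and the strict inequalities are uniform.

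Apply Theorem 4. If $\bar w$ is $\mathbf 1_S$ or $f_h$, the old atoms of $\bar B$ vanish on $C$, and Eq. (5) gives $\bar u_k=\bar w$. If $\bar w=e_h+\mu_hf_h$, it gives $\bar u_k=e_h+\mu'f_h$ with $0\le\mu'\le\mu_h$. In both cases there is a new unit at every positive height.

In the second case, choose $\mu_h$ so small that all such vectors have negative inner product with every old signal of positive height. This is possible because the coordinate of $e_h$ is unused. In the first case the inner products are negative automatically. By Lemma 1(ii), for small $\tau$ no old unit links to a new unit, including a new coordinate, or to an old unit of another block.

It follows that $g_{j_k}=\sigma_kg_*$. The vector $g_*$ is a positive multiple of $(w-\hat w)Q$, which is strictly negative outside $C$. Thus new units link only to units whose atoms have support meeting $C$. Old units with this property occur only in the second case, and their atoms are multiples of $f_h$. By induction on the height, the new atoms of positive height are supported in $C$. All coordinates of $C$ are active because $\hat w\to\bar w$. The property is maintained, which gives (i) and (ii).

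*Position of the atoms.* Consider the step $\bar w=e_h+\mu_hf_h$. The old $h$-unit of height $l$ has atom $\xi_lf_h$, where $\xi_l$ has a positive limit.

The $e_h$-coordinate of $u_k$ does not depend on $k$ and tends to $1$. It equals $\tau^{-d-1/2}$ times a product of $d$ weights that are $O(\theta)$ and one entry of $B_0$ that is $O(\sqrt\theta)$. Each of the $d$ weights is therefore $\tau^{1+o(1)}$. Hence $t_{j_l}=\tau^{1+o(1)}$ and $\sigma_l=\tau^{d-l+o(1)}$.

By Lemma 1(ii), the $f_h$-coordinate of $u_k$ is
$$\tau^{-n}\langle g_*,f_h\rangle_+\sum_{l=1}^kt_{j_l}\sigma_l^2\xi_{l-1}^2.$$
For $k=d$ it tends to $\mu_h>0$. Taking ratios, it equals $\tau^{2(d-k)+o(1)}$ for every $k\in[d]$.

Fix a small $\tau$ and put $c_h=e_h+\tau^{2(d-h)-1}f_h$. Then (iii) holds for this $h$ at all minimizers. It is an open condition on atoms supported in $P_h$, so it survives the later steps. ∎

### F. Proof of Lemma 2

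If $x$ is one of the unit vectors in $\mathcal Y_h$, take $\mathcal F(x)=\{x\}$ and $\phi_x=\mathbf 1_{S\setminus S'}-x$.

For $x=x_{h,m}$, let $\mathcal F(x)$ consist of $I_m$ and the unit vectors of $S_h$. Let $\phi_x$ equal $1$ on $S_{h+1},\dots,S_{d-1}$, and $0$ on $S_h$ and on $S_0,\dots,S_{h-2}$. On $S_{h-1}$ we define it as follows.

- If $h=1$, it is the indicator of the coordinates not selected by $I_m$.
- If $h\ge2$, it is the coefficient vector of the polynomial $\prod_{i:\,x_{h-1,i}\in I_m}(y-i)^2$ in $y$.

In the second case, $\langle\phi_x,x_{h-1,i}\rangle$ is the value of this polynomial at $i$. This gives the required signs on $\mathcal Y_{h-1}$. Linear independence is clear for $h=1$ and follows from the Vandermonde determinant otherwise.

For distinct $x,x'\in\mathcal Y_h$ we have $\mathcal F(x')\not\subseteq\mathcal F(x)$, so $\langle\phi_x,x'\rangle>0$.

Finally, $|\mathcal X_0|=2b+1$, and for every integer $M\ge1$,
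$$\binom{bM+1}b=(bM+1)\prod_{i=0}^{b-2}\frac{bM-i}{b-i}\ge(bM+1)M^{b-1}>bM^b.$$
Induction with $M=2^{b^{h-1}}$ gives the count. ∎

### G. Proof of Theorem 6

Fix the instance of Theorem 5 and call its minimizers *base networks*. By compactness there is $\zeta>0$ such that, in every base network and for all $h<k<d$, the vector $c_h$ is at distance at least $2\zeta$ from the cone of the $h$-units of height $k$. Let
$$\Sigma_h=\{y:\ 0\le y\le c_h,\ \|y\|\ge\zeta\}.$$

After any number of steps of Algorithm 1, call a network *$\epsilon$-good* if its active units below height $d$ are exactly the following.

- *Base units* correspond to the active units of some base network. Their atoms and signals are within $\epsilon$ of those in that network.
- For each completed step $(h,x)$, one *main unit* has height $h$. A positive multiple of its atom is within $\epsilon$ of $x$.
- For each completed step $(h,x)$ and each $h<k<d$, one *auxiliary unit* has height $k$. A positive multiple of its atom is within $\epsilon$ of a point of $x+\Sigma_h$.

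We call the vector being approximated the *model* of the atom. All models lie in a fixed compact set of nonzero nonnegative vectors. The coordinates in $S\setminus S'$ also serve as the main units for $\mathcal Y_0$.

We prove by induction on the number of steps that, for every $\epsilon>0$, the scales can be chosen so that all minimizers are $\epsilon$-good. This implies the theorem. It is trivial before the first step.

Let $(h,x)$ be the next step. Choose the earlier scales so that all minimizers are $\epsilon'$-good, where $\epsilon'<\epsilon$ is small, and apply Theorem 4. The constants in $O(\epsilon')$ below do not depend on the scales chosen after the base instance.

*Step 1: the projection lies on the intended face.* Let $G$ consist of the main units for $\mathcal F(x)$ and the two $h$-units, all at height $h-1$. Their models are linearly independent and orthogonal to $\phi$, and $x+c_h$ is a positive combination of them.

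Consider an old unit with height between $h-1$ and $d-1$ that is neither in $G$ nor an $h$-unit. We claim that its model has uniformly positive inner product with $\phi$. For main units, and for auxiliary units created at level $h$, this follows from Lemma 2. Every remaining model has mass bounded away from zero on $S'$ or on some $P_{h'}$ with $h'\ne h$. For these, the claim holds once the constant in $\phi$ is large. This fixes $\phi$ and $\eta$ independently of $\epsilon'$.

The projection of $w$ onto the span of the models of $G$ is $x+c_h$. Hence its projection $w'$ onto the span of the atoms of $G$ in $\bar B$ is a positive combination of those atoms, and $w'=x+c_h+O(\epsilon')$. The vector
$$\psi=(w'-w)Q=\eta\phi+O(\epsilon')$$
is orthogonal to the atoms of $G$ and has positive inner product with the atoms considered in the previous paragraph. In particular, $\psi$ is nonnegative on $K_{h-1}$, so $w'=\bar w$.

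Since $\langle\psi,\bar w\rangle=0$, Eq. (5) shows that $\psi$ is orthogonal to both $\bar u_k$ and $\bar w-\bar u_k$. Therefore
$$\bar w-\bar u_k\ \text{ lies in the cone of the $h$-units of height $k$ in $\bar B$},\qquad h\le k<d.\tag{11}$$
The $h$-atoms are within $\epsilon'$ of vectors supported in $P_h$, whereas $x\neq0$ is supported in $S$. Thus $\bar u_k\ne0$, and new units exist at all these heights.

*Step 2: the component along $c_h$ is available at height $h$.* Let $i_1,i_2$ be the $h$-units of height $h$. At height $h-1$, all models other than those of the $h$-units vanish on $P_h$. By Theorem 5(ii) and Lemma 1(ii), the units $i_1,i_2$ therefore link only to the two $h$-units of height $h-1$. This holds in $\bar B$, and in $B$ for small $\tau$.

Let $V$ be the matrix of atoms of height $h-1$, and put $z=\tau^{-n}(\pi_l)_l$ over that height, so that $\hat w=zV$. Write $z=z'+z''$, where $z''$ is the part on the two $h$-units. Pass to limits, denoted by bars. Pairing with $\psi$ shows that $\bar z$ is supported on $G$. By linear independence,
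$$\bar z'\bar V=x+O(\epsilon'),\qquad \bar z''\bar V=c_h+O(\epsilon').$$

The limiting atoms of $i_1,i_2$ are linearly independent, so they span exactly the same plane as those of the $h$-units of height $h-1$. By Theorem 5(iii), $\bar z''\bar V$ is a positive combination of them. Thus, for small $\tau$,
$$z''=\beta_1a_{i_1}+\beta_2a_{i_2}$$
with $\beta_1,\beta_2>0$ bounded as $\tau\to0$.

*Step 3: the new main unit.* Put $\kappa=\tau\|z'\|^{1/n}$. Attach to $B^\circ$ a path from $*$ to height $h$ with weights $\kappa$, and give its last unit the row $\kappa z'/\|z'\|$. Link its unit of height $h+1$ to $i_1$ and $i_2$ with weights $\tau^n\kappa^{2-n}\beta_1$ and $\tau^n\kappa^{2-n}\beta_2$. These weights are $O(\tau^2)$ because $\bar z'\ne0$.

The atom of $*$ in this network is exactly $\tau^nzV=v_*$. Comparison with Eq. (10) yields
$$(1-o(1))T\le n\tau\|z'\|^{1/n}+O(\tau^2).$$

Let $\gamma=\tau^{-n}\sigma_ha_{j_h}$, so that $u_h=\gamma V$. By the inequality of arithmetic and geometric means,
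$$\|\gamma\|\le\tau^{-n}\prod_{k=h}^dt_{j_k}\le\Big(\frac T{n\tau}\Big)^n.$$
Hence a subsequential limit satisfies $\|\bar\gamma\|\le\|\bar z'\|$.

Since $\langle\psi,\bar u_h\rangle=0$, the vector $\bar\gamma$ is supported on $G$. By Eq. (11) and Step 2, $(\bar z-\bar\gamma)\bar V$ lies in the span of the two $h$-atoms of height $h-1$. Thus $\bar\gamma$ agrees with $\bar z'$ on the main units of $G$. The norm inequality now forces $\bar\gamma=\bar z'$, and so
$$\bar u_h=x+O(\epsilon').$$

*Step 4: the new auxiliary units.* Let $h<k<d$. Since $0\le\bar w-\bar u_k\le\bar w$, the coefficients in Eq. (11) are uniformly bounded. Hence $\bar w-\bar u_k=c+O(\epsilon')$ for some $c$ in the corresponding cone of the base network, and
$$\bar u_k=x+(c_h-c)+O(\epsilon'),\qquad\|c_h-c\|\ge2\zeta.$$
As $\bar u_k\ge0$ and $x$ vanishes on $P_h$, the negative part of $c_h-c$ is $O(\epsilon')$. For small $\epsilon'$ we thus have $(c_h-c)_+\in\Sigma_h$, and $\bar u_k$ is within $O(\epsilon')$ of $x+\Sigma_h$.

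By Theorem 4(ii) there are no other new units, and by Theorem 4(i) the old atoms and signals change by $o(1)$. Choosing first $\epsilon'$ and then $\tau$ small makes all minimizers $\epsilon$-good. ∎

### H. Proof of Theorem 1

Fix $\rho$ as in Theorem 3. Part (ii) follows from Theorem 6, Lemma 2 and Theorem 3, with $h=N-i$.

For (i), list the nonempty subsets of $[r]$ as $C_1=[r],C_2,\dots$ in order of nonincreasing size. Append $\mathbf 1_{C_1}$ to the empty instance at level $0$. By Theorem 4, at a small scale all coordinates become active, and each height in $[d-1]$ has one active unit, whose atom is positive.

Now append $\mathbf 1_{C_2},\mathbf 1_{C_3},\dots$ at level $1$. Suppose that before step $m$ each height in $[d-1]$ has exactly $m-1$ active atoms, which are positive on $C_1,\dots,C_{m-1}$ respectively. We have $K_0=\mathbb R^r_+$, so $\bar w=\mathbf 1_{C_m}$.

By Eq. (5), the vector $\bar w-\bar u_k$ lies in $K_k$ and is supported in $C_m$. No earlier set is contained in $C_m$, so this vector is zero. Thus, at a small scale, each height gains exactly one active unit, whose atom is positive on $C_m$. After $2^r-1$ steps, Theorem 3 completes the proof. ∎
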